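# The Games of the Market and the Jungle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the payoffs that one society can generate in the market and in the jungle of Carbajal, Gallardo and Martinelli (2026), where occupations are chosen before goods are allocated by prices or by a random hierarchy. At each occupational profile, the market gives everyone at least her no-trade payoff and yields at least the jungle's aggregate payoff. We show that, up to uniform approximation, these are the only restrictions on continuous payoffs. Any two $C^2$ games that satisfy them strictly arise exactly from a single society with increasing, strictly concave, differentiable valuations and strictly convex trade sets. When trade sets do not depend on occupations, we find a further family of inequalities, which bounds the jungle's loss from below, and we prove that it completes the list in the same sense. With $n$ individuals and $d$-dimensional occupations, $n(d+4)+1$ goods suffice and $(n-1)d$ can be necessary. One consequence is that, without perfect competition, everyone can prefer the market at every common profile while dominant strategies yield almost all attainable gains in the jungle and almost none in the market.

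## 1 Introduction

In this paper, we ask how far the comparison of the market and the jungle in Carbajal, Gallardo and Martinelli (2026), henceforth CGM, can be strengthened. In their model, individuals with quasilinear preferences first choose occupations, which fix their valuations and feasible trades. The market, following Makowski and Ostroy (1995), then allocates goods at competitive prices. The jungle, adapted from Piccione and Rubinstein (2007), allocates them by serial dictatorship along a uniformly random hierarchy. Each institution thus defines a game in occupations.

CGM obtain two inequalities that hold at every occupational profile. No individual earns less in the market than without trade, and aggregate payoffs are at least as high in the market as in the jungle. Their equilibrium comparisons need further hypotheses, such as perfect competition or symmetry. One might expect more to be true in general, because both games come from the same valuations and nobody's valuation depends on another person's occupation.

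Our first result is that nothing more is true. Prescribe continuous no-trade payoffs, a $C^2$ market game and a $C^2$ jungle game that satisfy the two inequalities strictly. We construct a society that generates all three exactly. Its valuations are increasing, strictly concave and differentiable, its trade sets are strictly convex, and its equilibrium prices are unique. The gap between the two aggregate payoffs can be as small as we wish, so even a jungle that allocates goods almost efficiently can give incentives unrelated to those of the market.

Our second result concerns societies in which occupations affect valuations but not trade sets, as in Corollary 2 and Example 3 of CGM. Here their aggregate inequality can be strengthened. The occupation of the weakest individual affects no payoff but her own, and this forces a loss of surplus whenever the division of payoffs depends on all occupations jointly. We derive the resulting inequalities and show that they are the only new restrictions: every pair of $C^2$ games satisfying them strictly is generated by such a society.

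Both constructions use a number of goods that depends only on the population and the dimension of occupations. We prove a lower bound of the same order. When each of $n$ individuals has a $d$-dimensional menu, the ratio of the two bounds tends to one as $n$ and $d$ grow.

Our question descends from those of Sonnenschein (1973), Mantel (1974) and Debreu (1974) about excess demand, and of Brown and Matzkin (1996) about equilibrium prices. The closest representation results we know concern cooperative games. Shapley and Shubik (1969) characterize those generated by quasilinear markets, and Hart (1982) determines how many goods are needed. Roberts and Sonnenschein (1977) show that well-behaved economies can induce oligopoly games without pure equilibria. Each of these papers treats one institution. The difficulty here is that the same primitives must produce a prescribed market game and, through $n!$ serial dictatorships, a prescribed jungle game.

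The societies in our representation theorems have heterogeneous individuals, large trade sets and large payoff differences across hierarchies. We do not characterize the games that remain possible with few goods, identical individuals or exact perfect competition.

Section 2 recalls the model. Section 3 derives the new restrictions under fixed trade sets. Section 4 gives the construction. Section 5 proves the two characterizations, draws their equilibrium consequences, and bounds the number of goods.

## 2 Setting

The individuals are $N=\{1,\dots,n\}$, with $n\ge2$. Individual $i$ has the same menu of occupations under both institutions. It is a compact convex set $\Theta_i\subset\mathbb R^{d_i}$ with nonempty interior, where $d_i\ge1$. Write $\Theta=\prod_i\Theta_i$ and $D=\sum_i d_i$. A function on $\Theta$ is $C^2$ if it has a $C^2$ extension to a neighborhood of $\Theta$, and $\nabla_k$ is the gradient in $\theta_k$.

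A *society* specifies a number $L$ of non-monetary goods, trade sets $Z_i(\theta_i)\subset\mathbb R^L$, and valuations $v_i(z,\theta_i)$ on these sets. Every society satisfies the standing conditions of CGM.

**Assumption 1.** *Each correspondence $Z_i$ is continuous, with compact convex values containing $0$. Each $v_i$ is continuous on the graph of $Z_i$ and concave in $z$. For all $\theta$, the origin is interior to $\sum_i Z_i(\theta_i)$.*

A trade profile is *feasible* at $\theta$ if $z_i\in Z_i(\theta_i)$ for all $i$ and $\sum_i z_i=0$. It forms a *market equilibrium* with prices $p$ if each $z_i$ maximizes $v_i(z,\theta_i)-p\cdot z$ on $Z_i(\theta_i)$. Given a selection of equilibrium prices, this maximum is $i$'s *market payoff* $u_i(\theta)$. Equilibria exist, and
$$g(\theta)\equiv\sum_i u_i(\theta)$$
is the largest sum of valuations over feasible profiles (CGM, Propositions 4 and 5).

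A *hierarchy* $h$ lists the individuals from the strongest, $h(1)$, to the weakest, $h(n)$. Starting from all feasible profiles, each individual in turn retains those she values most among the profiles that remain. Let $\pi_i^h(\theta)$ be $i$'s resulting valuation. Her *jungle payoff* $w_i(\theta)$ is the average of $\pi_i^h(\theta)$ over the $n!$ hierarchies. Her *no-trade payoff* is $o_i(\theta_i)=v_i(0,\theta_i)$.

We say that the society *generates* the triple $(o,u,w)$. The two inequalities of CGM are
$$o_i(\theta_i)\le u_i(\theta)\qquad\text{for all } i \text{ and } \theta, \tag{1}$$
$$\sum_i w_i(\theta)\le g(\theta)\qquad\text{for all }\theta. \tag{2}$$
The first holds because the null trade is always affordable. The second is their Proposition 8. The difference $\Delta=g-\sum_i w_i$ is the jungle's *trade wedge*.

The societies we construct belong to a narrower class.

**Definition 1.** *A society is* regular *if:*

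*(a) every trade set is strictly convex and has $0$ in its interior;*

*(b) every $v_i(\cdot,\theta_i)$ extends to a strictly concave $C^1$ function on $\mathbb R^L$ whose partial derivatives are positive on $Z_i(\theta_i)$;*

*(c) at every $\theta$, some market equilibrium gives everyone an interior trade.*

*A society has* fixed trade sets *if no $Z_i$ depends on $\theta_i$.*

In a regular society, equilibrium prices are unique and both games are continuous (CGM, Propositions 3, 6 and 7, and Theorem 2(a)).

## 3 The Jungle with Fixed Trade Sets

Inequality (2) evaluates all individuals at one profile. With fixed trade sets, different individuals can be evaluated at different lotteries over profiles.

**Definition 2.** *Borel probability measures $\mu_1,\dots,\mu_n$ on $\Theta$ are* compatible *if, for every $j$, they all have the same marginal on $\Theta_{-j}$.*

**Proposition 1.** *In every society with fixed trade sets,*
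$$\sum_i\int w_i\,d\mu_i\ \le\ \frac1n\sum_i\int g\,d\mu_i\qquad\text{for all compatible }\mu_1,\dots,\mu_n. \tag{3}$$

*Proof.* The set $\mathbf Z$ of feasible profiles is compact and independent of $\theta$. The functions $\pi_i^h$ are bounded. They are also Borel, by induction on $k$, because
$$\pi^h_{h(k)}(\theta)=\lim_{t\to\infty}\ \max_{z\in\mathbf Z}\Big\{v_{h(k)}(z_{h(k)},\theta_{h(k)})-t\sum_{s<k}\big|v_{h(s)}(z_{h(s)},\theta_{h(s)})-\pi^h_{h(s)}(\theta)\big|\Big\},$$
and each maximum is a supremum over a countable dense subset of $\mathbf Z$.

Fix $h$ and let $j=h(n)$. The first $n-1$ optimization problems do not involve $\theta_j$. Thus, for $i\ne j$, the function $\pi_i^h$ depends only on $\theta_{-j}$. Compatibility and feasibility give
$$\sum_i\int\pi_i^h\,d\mu_i=\int\sum_i\pi_i^h\,d\mu_j\le\int g\,d\mu_j .$$
Each individual is last with probability $1/n$, so averaging over $h$ gives (3). ∎

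Taking all the $\mu_i$ to be the same point mass recovers (2). Other choices bound the trade wedge from below. Given two profiles $\theta$ and $\theta'$, let $\theta^S$ agree with $\theta'$ on $S\subseteq N$ and with $\theta$ elsewhere.

**Corollary 1.** *With fixed trade sets, for any $\theta,\theta'\in\Theta$,*
$$\sum_{S\subseteq N}\Delta(\theta^S)\ \ge\ \sum_i\Big|\sum_{S\subseteq N}(-1)^{|S|}\Big(w_i(\theta^S)-\frac{g(\theta^S)}n\Big)\Big| .$$

*Proof.* Let $\mu^+$ and $\mu^-$ be the laws of $\theta^S$ when $S$ is uniform over the sets of even and of odd size, respectively. They have the same marginal on every $\Theta_{-j}$. Put $f_i=g/n-w_i$. For a suitable choice of $\mu_i\in\{\mu^+,\mu^-\}$,
$$2^n\int f_i\,d\mu_i=\sum_S f_i(\theta^S)-\Big|\sum_S(-1)^{|S|}f_i(\theta^S)\Big| .$$
Sum over $i$, and use (3) and $\sum_i f_i=\Delta$. ∎

Alternating sums of this kind are familiar as the obstruction to budget balance in Groves mechanisms (Walker, 1980). Here they measure surplus that the jungle must lose.

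For the converse of Proposition 1, we need a dual form of (3).

**Lemma 1.** *Let $g,w_1,\dots,w_n$ be continuous functions that satisfy (3) strictly for all compatible measures. Then there are polynomials $\psi_{ij}(\theta_{-j})$, for $i\ne j$, such that*
$$\delta_i\equiv g-nw_i+\sum_{j\ne i}(\psi_{ij}-\psi_{ji})>0\quad\text{on }\Theta,\text{ for all } i. \tag{4}$$

*Proof.* As the polynomials vary, the vectors $(\delta_i)$ form an affine subspace of $C(\Theta)^n$. Suppose that it misses the open cone of strictly positive vectors. The Hahn–Banach and Riesz theorems give nonnegative finite measures $\mu_i$, not all zero, such that
$$\sum_i\int(g-nw_i)\,d\mu_i+\sum_i\sum_{j\ne i}\int\psi_{ij}\,d(\mu_i-\mu_j)\le0$$
for all choices of polynomials. The second term is linear in these choices, so it vanishes identically. Since polynomials are dense in $C(\Theta_{-j})$, every $\mu_i$ has the same marginal on $\Theta_{-j}$ as $\mu_j$. After division by their common mass, the measures are compatible and contradict the strict form of (3). ∎

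## 4 Constructing a Society

We first list the trades that each individual is to receive, with her valuation and its gradient at each of them. We then find primitives that agree with the list. This is the method of Afriat (1967).

The interpolation lemma we need is a parametric version of known results on smooth convex interpolation (Azagra and Mudarra, 2017; Taylor, Hendrickx and Glineur, 2017). The Appendix gives a proof.

**Lemma 2.** *Let $X$ be a Euclidean space, let $\Xi$ and $\Omega$ be nonempty compact metric spaces, and let $(z,c,q):\Xi\times\Omega\to X\times\mathbb R\times X$ be continuous. Suppose that, for some $\gamma>0$, its values at any two points $(\xi,\omega)$ and $(\xi,\omega')$ satisfy*
$$c+q\cdot(z'-z)-c'\ \ge\ \gamma\big(|z'-z|^2+|q'-q|^2\big). \tag{5}$$
*Then, for every sufficiently small $\lambda>0$, there is a continuous $v:X\times\Xi\to\mathbb R$ such that, for each $\xi$:*

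*(a) $v(\cdot,\xi)$ is strictly concave and $C^1$;*

*(b) for every $\omega$, its value and gradient at $z(\xi,\omega)$ are $c(\xi,\omega)$ and $q(\xi,\omega)$;*

*(c) for every $x$, the vector $\nabla v(x,\xi)+\lambda x$ lies in the convex hull of $\{q(\xi,\omega)+\lambda z(\xi,\omega):\omega\in\Omega\}$.*

The next proposition yields both characterizations. In it, $\delta_j$ is the surplus lost when $j$ is last. Up to a constant, $\varphi_{ij}$ is the payoff of $i$ when the hierarchy ends with $i$ and then $j$.

**Proposition 2.** *Let $o_i$ be continuous on $\Theta_i$, and let $u_i$, $\delta_i$ and $\varphi_{ij}$, for $i\neq j$, be $C^2$ on $\Theta$. Suppose that $o_i<u_i$ and $\delta_i>0$ everywhere, and put $g=\sum_i u_i$. Then some regular society with $D+4n+1$ goods generates $(o,u,w)$, where*
$$w_i=\frac{g-\delta_i}{n}+\frac1{n(n-1)}\sum_{j\ne i}(\varphi_{ij}-\varphi_{ji}). \tag{6}$$
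*If each $\varphi_{ij}$ is independent of $\theta_j$, the trade sets can be taken fixed. In either case, given $\varepsilon\in(0,1)$, all equilibrium prices at all profiles can be made to lie in $[1-\varepsilon,1+\varepsilon]$.*

In the society we build, the $n-2$ strongest individuals obtain their favorite trades, and the next one pushes the weakest to the boundary of her trade set. Some goods encode occupations, so that a person's trade can reveal what the others have chosen. These goods are priced like a quadratic scoring rule: a bundle that encodes the wrong profile is expensive. This leaves enough room in (5) to accommodate arbitrary payoffs.

*Proof.* Subtracting a common constant from the $\varphi_{ij}$ does not change (6), so assume $\varphi_{ij}\le-1$. Put
$$\chi_{ij}=g-\delta_j-\varphi_{ij},\qquad \eta=\frac1n\min_{i,\theta}\delta_i(\theta)>0 .$$
If each $\varphi_{ij}$ is independent of $\theta_j$, set $\kappa=0$ and $T_j=N\setminus\{j\}$. Otherwise set $\kappa=1$ and $T_j=N$. In both cases, $\varphi_{ij}$ depends only on $\theta_{T_j}$.

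Choose $M$ such that each function $f$ among $u_i,g,\varphi_{ij},\chi_{ij}$ satisfies, on $\Theta$,
$$|\nabla f|\le M,\qquad |f(\theta')-f(\theta)-\nabla f(\theta)\cdot(\theta'-\theta)|\le M|\theta'-\theta|^2 .$$
For $f=\varphi_{ij}$, the last bound also holds with $|\theta'_{T_j}-\theta_{T_j}|$ in place of $|\theta'-\theta|$.

We use four positive constants, chosen in the order $K,C,A,R$. Fix $K$ now, with
$$K\ge M+1,\qquad \frac{M^2}{4K}<\eta,\qquad \frac{(n-1)M^2}{4K^2}\le\frac12 . \tag{7}$$

*Step 1: Trades.* Let $Q_k$ be the space of polynomials on $\mathbb R^{d_k}$ of the form $t\mapsto\alpha|t|^2+\beta\cdot t+\beta_0$. Let $X$ be the direct sum of $Q_1,\dots,Q_n$ and a space with basis $e_1,\dots,e_n,l_1,\dots,l_n,m$. Then $\dim X=D+4n+1$. Give $X$ any inner product, and use it to identify linear functionals with vectors. The goods will be a basis of $X$, chosen in Step 6.

Define elements of $Q_k$ by
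$$\sigma_k(\theta):t\mapsto|t-\theta_k|^2,\qquad \rho_{ik}(\theta):t\mapsto|t-\theta_k|^2-\frac1K\nabla_ku_i(\theta)\cdot(t-\theta_k).$$
Suppressing the argument $\theta$, define for $i\ne j$
$$\begin{aligned}
x_i&=\sum_{k\ne i}(\rho_{ik}-\rho_{ki}),\\
s_i&=e_i-2\sigma_i,\\
y_{ij}&=e_i+l_i-l_j+\varphi_{ij}\,m-\sigma_i+\sum_{k\in T_j\setminus\{i\}}\sigma_k,\\
b_{ij}&=-\sum_{k\ne j}e_k-l_i+l_j-\varphi_{ij}\,m-\kappa\sigma_j+\sum_{k\ne j}\sigma_k .
\end{aligned}$$
The $x_i$ will be the market trades. When the hierarchy ends with $i$ and then $j$, individual $i$ will receive $y_{ij}$, individual $j$ will receive $b_{ij}$, and every other $k$ will receive $s_k$. These profiles balance:
$$\sum_i x_i=0,\qquad y_{ij}+b_{ij}+\sum_{k\ne i,j}s_k=0 . \tag{8}$$
All these trades are bounded and Lipschitz in $\theta$. None depends on $C$, $A$ or $R$.

*Step 2: Values and gradients.* Let $e_k^*,l_k^*,m^*$ be the coordinate functionals of $e_k,l_k,m$. For $z\in X$, let $z^{[k]}$ be its component in $Q_k$, and let $\alpha_k^*z$ be the coefficient of $|t|^2$ in $z^{[k]}$. For $T\subseteq N$ and a $C^2$ function $f$, define the functionals
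$$E_T(\theta)z=\sum_{k\in T}z^{[k]}(\theta_k),\qquad G_f(\theta)z=-\frac12\sum_k\nabla_kf(\theta)\cdot\nabla z^{[k]}(\theta_k).$$
They satisfy
$$E_{\{k\}}(\theta)\sigma_k(\theta')=|\theta_k'-\theta_k|^2,\qquad G_f(\theta)\sigma_k(\theta')=\nabla_kf(\theta)\cdot(\theta_k'-\theta_k). \tag{9}$$
With $\Lambda_{ij}=2e_i^*+l_i^*+2l_j^*$, put
$$\begin{aligned}
p&=\sum_k(A-u_k+\eta)\,e_k^*+m^*+KE_N,\\
a_i&=e_i^*-\tfrac12l_i^*+E_{\{i\}},\\
q_{ij}&=C\Lambda_{ij}+\tfrac12m^*+\tfrac12G_{\varphi_{ij}}+KE_{T_j}.
\end{aligned}$$

At each $\theta$, individual $i$ has one *record* for each of the following roles. Different values of $j\neq i$ count as different roles.

| Role of $i$ | Trade | Value | Gradient |
|---|---|---|---|
| no trade | $0$ | $o_i$ | $R\big(e_i^*+\sum_{k\ne i}\alpha_k^*\big)$ |
| market | $x_i$ | $u_i$ | $p$ |
| strong | $s_i$ | $A$ | $a_i$ |
| next to last, before $j$ | $y_{ij}$ | $A+\varphi_{ij}$ | $q_{ij}$ |
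| last, after $j$ | $b_{ji}$ | $\chi_{ji}-(n-1)A$ | $Rq_{ji}+G_{\chi_{ji}}$ |

*Step 3: Separation inequalities.* Let $\theta$ and $\theta'$ be arbitrary. If $z'$ is a trade of $i$ at $\theta'$, then
$$a_i(\theta)\big(s_i(\theta)-z'\big)\ \ge\ \begin{cases}2|\theta_i'-\theta_i|^2&\text{for } z'=s_i(\theta'),\\ 1/2&\text{in every other role.}\end{cases} \tag{10}$$
Indeed, $a_i(\theta)s_i(\theta')=1-2|\theta_i'-\theta_i|^2$. The functional $a_i(\theta)$ is at most $1/2$ on $y_{ij}(\theta')$, and at most $0$ on $b_{ji}(\theta')$ and on $0$. It is at most $1/2$ on $x_i(\theta')$ by (7), since each polynomial $\rho_{ki}(\theta')$ is bounded below by $-M^2/(4K^2)$.

On the trades of $j$, the functional $\Lambda_{ij}$ equals $-1$ at $b_{ij}$. It equals $0$ at $0$, $x_j$, $s_j$ and $b_{kj}$ for $k\ne i,j$, and it is at least $1$ at each $y_{jk}$. On the trades of $i$, it equals $1$ at $y_{ij}$, $2$ at $s_i$, and $3$ at $y_{ik}$ for $k\ne i,j$. The remaining terms of $q_{ij}$ are bounded on all trades, independently of $C$. We can therefore fix $C$ so large that
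$$q_{ij}(\theta)\big(z'-b_{ij}(\theta)\big)\ge1 \tag{11}$$
for every trade $z'$ of $j$ in a role other than last after $i$, and
$$q_{ij}(\theta)\big(z'-y_{ij}(\theta)\big)\ge1-\varphi_{ij}(\theta) \tag{12}$$
for $z'=s_i(\theta')$ and for $z'=y_{ik}(\theta')$ with $k\ne i,j$.

Finally, if $\theta_j'=\theta_j$ or $\kappa=0$, then (9) and (7) give
$$\begin{aligned}
q_{ij}(\theta)\big(b_{ij}(\theta')-b_{ij}(\theta)\big)
&=K|\theta_{-j}'-\theta_{-j}|^2-\tfrac12\big[\varphi_{ij}(\theta')-\varphi_{ij}(\theta)-\nabla\varphi_{ij}(\theta)\cdot(\theta'-\theta)\big]\\
&\ge|\theta_{-j}'-\theta_{-j}|^2 .
\end{aligned} \tag{13}$$

*Step 4: The records satisfy (5).* Fix $i$ and two profiles with $\theta_i'=\theta_i$, and let $r=|\theta'-\theta|$. For a record $(z,c,q)$ of $i$ at $\theta$ and a record $(z',c',q')$ of $i$ at $\theta'$, call $c+q(z'-z)-c'$ the *slack*. We go through the roles of the first record.

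(i) *Market.* We have $p(\theta)x_i(\theta)=0$. Toward the market record, the slack is
$$u_i(\theta)-u_i(\theta')-\nabla u_i(\theta')\cdot(\theta-\theta')+Kr^2\ge r^2 .$$
Toward no trade it is $u_i(\theta)-o_i(\theta_i)>0$. Toward $s_i$ it is $\eta$, and toward $y_{ij}$ it is $\eta+K|\theta'_{T_j}-\theta_{T_j}|^2$. Toward $b_{ji}$ it is
$$g(\theta)-g(\theta')+\delta_i(\theta')-(n-1)\eta+Kr^2\ \ge\ \eta-Mr+Kr^2>0,$$
by (7). The constant $A$ cancels wherever it appears.

(ii) *Strong or next to last.* From $s_i$ toward $y_{ij}$, the slack is $-\frac12-\varphi_{ij}(\theta')\ge\frac12$. From $y_{ij}$ toward $s_i$, or toward $y_{ik}$ with $k\ne i,j$, it is at least $1$ by (12). The strong record is the same at $\theta$ and $\theta'$. From $y_{ij}(\theta)$ toward $y_{ij}(\theta')$, the slack is
$$K|\theta'_{T_j}-\theta_{T_j}|^2-\tfrac12\big[\varphi_{ij}(\theta')-\varphi_{ij}(\theta)-\nabla\varphi_{ij}(\theta)\cdot(\theta'-\theta)\big]\ \ge\ |\theta'_{T_j}-\theta_{T_j}|^2 .$$

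Toward the no-trade, market and last records, $c-c'$ tends uniformly to infinity with $A$, while $q(z'-z)$ does not depend on $A$. Fix $A$ so large that these slacks are positive and that
$$|g-n\eta|<nA\varepsilon/2\quad\text{on }\Theta. \tag{14}$$

(iii) *Last, after $j$.* By (9) and (13), the slack toward the same role is at least
$$\chi_{ji}(\theta)+\nabla\chi_{ji}(\theta)\cdot(\theta'-\theta)-\chi_{ji}(\theta')+Rr^2\ge(R-M)r^2 .$$
By (11), the slack toward any other role is at least $R$ minus a constant independent of $R$.

(iv) *No trade.* This record is the same at $\theta$ and $\theta'$. The functional $e_i^*+\sum_{k\ne i}\alpha_k^*$ is at least $1$ on every other trade of $i$. So the slack toward any other role is again at least $R$ minus a constant. Fix $R\ge M+1$ so large that the slacks toward other roles in (iii) and (iv) are positive.

The slacks between different roles are now positive. By continuity and compactness, they are bounded away from zero, while trades and gradients are bounded. Within one role, the slack is at least the squared distance between the coordinates of $\theta$ and $\theta'$ on which the record depends. The trade and the gradient are Lipschitz in those coordinates.

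Thus (5) holds for some $\gamma>0$, with $\Xi=\Theta_i$ and with $\Omega$ the product of $\Theta_{-i}$ and the finite set of roles. Let $v_i$ be given by Lemma 2, with $\lambda$ to be fixed in Step 6.

*Step 5: Trade sets.* For a small $\gamma'>0$, let $Z_i(\theta_i)$ consist of all $z\in X$ satisfying
$$a_i(\theta')\big(s_i(\theta')-z\big)\ge\gamma'|z-s_i(\theta')|^2,\qquad q_{ji}(\theta')\big(z-b_{ji}(\theta')\big)\ge\gamma'|z-b_{ji}(\theta')|^2 . \tag{15}$$
Here $j$ ranges over $N\setminus\{i\}$. If $\kappa=1$, then $\theta'$ ranges over the profiles with $\theta_i'=\theta_i$. If $\kappa=0$, it ranges over all of $\Theta$, so the trade sets are fixed.

The trades are bounded and Lipschitz. Moreover, $s_i$ depends only on $\theta_i$, and $b_{ji}$ depends only on $\theta_{-i}$ when $\kappa=0$. Hence (10), (11) and (13) allow us to choose $\gamma'$ so that, at every $\theta$, all trades of $i$ belong to $Z_i(\theta_i)$. We can also ensure that $0$ and $x_i(\theta)$ satisfy all of (15) strictly.

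Let $F_i(z,\theta_i)$ be the minimum, over the constraints (15), of the left side minus the right side. This function is continuous. It is strictly concave in $z$, because $F_i+\gamma'|z|^2$ is a minimum of affine functions. So $Z_i(\theta_i)=\{z:F_i(z,\theta_i)\ge0\}$ is strictly convex and has $0$ and $x_i(\theta)$ in its interior.

The correspondence $Z_i$ has a closed graph and, by (15), uniformly bounded values. It is also lower hemicontinuous: if $z\in Z_i(\theta_i)$ and $0\le t<1$, then $F_i(tz,\theta_i)>0$, and this inequality persists near $\theta_i$. Assumption 1 follows.

*Step 6: Goods.* Let $e=\frac1{nA}\sum_ke_k$. By (14), $|p(\theta)e-1|<\varepsilon/2$. Every other gradient in the table takes a positive constant value on $e$. The trade sets are uniformly bounded and do not depend on $\lambda$. By Lemma 2(c), for small $\lambda$, the gradients of the $v_i$ on the trade sets are uniformly bounded, and their values on $e$ exceed a positive constant.

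Take as goods any basis of $X$ whose vectors are all sufficiently close to $e$. In these coordinates, all marginal valuations on the trade sets are positive, and every coordinate of $p(\theta)$ lies in $[1-\varepsilon,1+\varepsilon]$.

*Step 7: Payoffs.* The trades $x_i(\theta)$ are interior and sum to zero, and $\nabla v_i(x_i(\theta),\theta_i)=p(\theta)$. They therefore form a market equilibrium with prices $p(\theta)$, and the society is regular. Since $p(\theta)x_i(\theta)=0$, the market payoff of $i$ is $u_i(\theta)$.

Now fix $\theta$ and a hierarchy ending with $i$ and then $j$. The second profile in (8) is feasible. For each $k$ and each $z\in Z_k(\theta_k)$, concavity and (15) give
$$v_k(z,\theta_k)\le A+a_k(z-s_k)\le A-\gamma'|z-s_k|^2 .$$
So each of the first $n-2$ individuals in turn secures her trade $s_k$. Every profile that remains satisfies $z_i-y_{ij}=-(z_j-b_{ij})$. Concavity of $v_i$, and (15) for individual $j$, give
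$$v_i(z_i,\theta_i)\le A+\varphi_{ij}-q_{ij}(z_j-b_{ij})\le A+\varphi_{ij}-\gamma'|z_j-b_{ij}|^2 .$$
Hence $i$ takes $y_{ij}$ and leaves $b_{ij}$ to $j$.

The payoffs are therefore $A$ for the first $n-2$ individuals, $A+\varphi_{ij}$ for $i$, and $g-\delta_j-\varphi_{ij}-(n-1)A$ for $j$. Each ordered pair ends the hierarchy with probability $1/(n(n-1))$. On averaging, the terms in $A$ cancel and we obtain (6). ∎

## 5 The Two Games Compared

### 5.1 Payoff Comparison

We can now state the two characterizations. A *triple* consists of continuous functions $o_i$ on $\Theta_i$ and $u_i,w_i$ on $\Theta$, for $i\in N$. We continue to write $g=\sum_i u_i$.

**Theorem 1.**

*(a) If a triple satisfies (1) and (2) strictly at every profile, and $u$ and $w$ are $C^2$, then it is generated by a regular society with $D+4n+1$ goods.*

*(b) A triple is a uniform limit of triples generated by societies if and only if it satisfies (1) and (2). The approximating societies can be taken regular, with $D+4n+1$ goods.*

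*Proof.* (a) Apply Proposition 2 with $\delta_i=g-\sum_kw_k$ and $\varphi_{ij}=(n-1)w_i$. The right side of (6) becomes
$$\frac1n\sum_kw_k+\frac1n\sum_{j\ne i}(w_i-w_j)=w_i .$$

(b) Both inequalities hold in every society and pass to limits. Conversely, suppose that they hold, and let $\varepsilon>0$. Replace $o_i$ by $o_i-2\varepsilon$, replace $u_i$ by a polynomial within $\varepsilon$ of $u_i$, and replace $w_i$ by a polynomial within $\varepsilon$ of $w_i-3\varepsilon$. The inequalities become strict, so (a) applies. ∎

**Theorem 2.**

*(a) Suppose that a triple satisfies (1) strictly at every profile and (3) strictly for all compatible measures, and that $u$ and $w$ are $C^2$. Then it is generated by a regular society with fixed trade sets and $D+4n+1$ goods.*

*(b) A triple is a uniform limit of triples generated by societies with fixed trade sets if and only if it satisfies (1) and (3). The approximating societies can be taken regular, with $D+4n+1$ goods.*

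*Proof.* (a) Take $\psi_{ij}$ and $\delta_i$ from Lemma 1. Put $\varphi_{ij}=(n-1)\psi_{ij}$, which is independent of $\theta_j$. By (4), the right side of (6) is $w_i$, so Proposition 2 gives the required society.

(b) Necessity follows from Proposition 1, since (1) and (3) pass to uniform limits. For sufficiency, the perturbation used in Theorem 1(b) makes (1) strict and makes (3) hold with a margin of at least $n\varepsilon$. Now apply (a). ∎

The next example separates the two theorems. It also shows that the bound in Corollary 1 cannot be multiplied by any constant greater than one, for any $n$.

*Example 1.* Let $\Theta_i=[-1,1]$. Take numbers $c_i$, not all zero, with $\sum_ic_i=0$, and let $\bar g>0$. Consider
$$o_i=0,\qquad u_i=\bar g/n,\qquad w_i(\theta)=c_i\,\theta_1\theta_2\cdots\theta_n .$$
The jungle is a version of matching pennies, and its trade wedge is $\bar g$ at every profile. By Theorem 1, some regular society generates this triple for every $\bar g>0$.

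With fixed trade sets, Corollary 1 applied to the corners of $\Theta$ requires $\bar g\ge\sum_i|c_i|$. Conversely, (3) holds strictly whenever $\bar g>\sum_i|c_i|$, so Theorem 2 gives a society with fixed trade sets. With such sets, the infimum of the trade wedges that support this game is exactly the sum of its stakes. ⋄

### 5.2 Equilibrium Comparison

An *occupational equilibrium* is a Nash equilibrium of $u$ in the market, or of $w$ in the jungle. Theorem 3 of CGM shows that a market equilibrium has an aggregate payoff at least as high as any jungle equilibrium, provided that it is *perfectly competitive*: no unilateral change of occupation moves prices. Without that hypothesis, the ranking can be reversed for every individual, and by an arbitrarily large factor.

**Corollary 2.**

*(a) Any two $C^2$ games on $\Theta$ are the market game and, up to an additive constant, the jungle game of one regular society with fixed trade sets.*

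*(b) Let $n\ge2$, $\Theta_i=[0,1]$ and $\varepsilon\in(0,1/2)$. There is a regular society with fixed trade sets, $5n+1$ goods, zero no-trade payoffs and $\max_\theta g(\theta)=n$ in which:*

- *every individual strictly prefers the market to the jungle at every common profile;*
- *every equilibrium price at every profile lies in $[1-\varepsilon,1+\varepsilon]$;*
- *every individual has a strictly dominant occupation under each institution;*
- *each individual's equilibrium payoff is $\varepsilon$ in the market and $1-\varepsilon$ in the jungle.*

*Proof.* (a) Subtract a constant from the jungle game so that $w_i<g/n$ everywhere, and take $o_i$ to be a constant below $\min u_i$. Then Theorem 2(a) applies.

(b) Let $\bar\theta_{-i}$ be the average occupation of the individuals other than $i$. Put $o_i=0$ and
$$u_i=\varepsilon-\frac\varepsilon3\theta_i+\Big(1-\frac{2\varepsilon}3\Big)\bar\theta_{-i},\qquad w_i=\frac\varepsilon3\theta_i+\Big(1-\frac{4\varepsilon}3\Big)\bar\theta_{-i}.$$
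Then $u_i>0$, $u_i-w_i\ge\varepsilon/3$, $\Delta=n\varepsilon$ and $\max g=n$.

These functions are affine, and compatible measures have the same mean. Hence (3) holds with margin $n\varepsilon$. Theorem 2(a) gives the society, and the last sentence of Proposition 2 gives the price bounds. The occupation $0$ is strictly dominant in the market, and $1$ is strictly dominant in the jungle. The payoffs follow by substitution. ∎

Part (b) shows that exact price invariance cannot be replaced by a bound on percentage price changes alone. The trade sets depend on $\varepsilon$, so this does not exclude approximate results that also bound the volume of trade.

Part (a) shows that the convexity of best replies assumed in Theorems 1 and 2 of CGM cannot be dropped, even for regular societies with fixed trade sets. Take $n=2$ and $\Theta_i=[0,1]$, and let both games have payoffs $-(\theta_1-\theta_2)^2$ and $(\theta_1-\theta_2)^2$. Then neither institution has a pure equilibrium.

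CGM also show that identical individuals weakly prefer any market equilibrium to a symmetric pure equilibrium of the jungle (their Proposition 10(b)). Our theorems do not cover identical individuals. A variant of their Example 3 shows directly that the symmetry of the equilibrium is needed.

*Example 2.* There are two individuals and one good, with $\Theta_i=[-1,1]$ and $Z_i=[-2,2]$. For $0<\varepsilon<1/4$, let
$$v_i(z,\theta_i)=\theta_iz-\tfrac12z^2-\tfrac38\theta_i^2+\varepsilon|\theta_i| .$$
The market price is $(\theta_1+\theta_2)/2$, and in the jungle the stronger individual $i$ takes $z=\theta_i$. Therefore
$$u_i=-\tfrac14\theta_i^2+\varepsilon|\theta_i|-\tfrac14\theta_i\theta_j+\tfrac18\theta_j^2,\qquad w_i=-\tfrac18\theta_i^2+\varepsilon|\theta_i|-\tfrac12\theta_i\theta_j-\tfrac14\theta_j^2 .$$
In both games, a best reply to $\theta_j\ne0$ has the opposite sign. For any $\theta_j$, its absolute value is $2\varepsilon+|\theta_j|/2$ in the market and $\min\{1,4\varepsilon+2|\theta_j|\}$ in the jungle.

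The pure market equilibria are thus $\pm(4\varepsilon,-4\varepsilon)$, and they pay $6\varepsilon^2$ to each individual. The pure jungle equilibria are $\pm(1,-1)$, and they pay $\frac18+\varepsilon$. Both individuals strictly prefer every pure jungle equilibrium to every pure market equilibrium. ⋄

### 5.3 The Number of Goods

We finally show that the number of goods must grow with the dimension of occupations, even for approximate representation. The argument exchanges one individual between two profiles that share a price vector, as in the message-space bounds of Mount and Reiter (1974) and Hurwicz (1977).

**Theorem 3.** *Let $\bar d=\max_id_i$. There is a polynomial triple that satisfies the hypotheses of Theorems 1(a) and 2(a) but is not a uniform limit of payoffs generated by societies, regular or not, with fewer than $D-\bar d$ goods.*

*Proof.* After a translation, $\Theta$ contains a closed ball of radius $r>0$ about the origin. Regard each $\mathbb R^{d_i}$ as a coordinate subspace of $\mathbb R^{\bar d}$, and let $g_0(\theta)=|\sum_i\theta_i|^2$. The triple $o_i=-1$, $u_i=g_0/n$, $w_i=g_0/n-1$ satisfies the hypotheses. We show that every society with $L<D-\bar d$ goods has
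$$\tau\equiv\sup_\Theta|g-g_0|\ge2r^2/n .$$

Define the continuous function
$$\Phi(p,\theta)=\sum_i\ \max_{z\in Z_i(\theta_i)}\{v_i(z,\theta_i)-p\cdot z\}.$$
It is convex in $p$ and at least $g(\theta)$, with equality at equilibrium prices. By Proposition 6 of CGM, the equilibrium prices at all profiles have norm at most some $B$. For $\lambda>0$, let $p_\lambda(\theta)$ be the unique minimizer of $\Phi(p,\theta)+\lambda|p|^2$. Comparison with an equilibrium price gives
$$|p_\lambda(\theta)|\le B,\qquad \Phi(p_\lambda(\theta),\theta)\le g(\theta)+\lambda B^2 .$$
By Berge's theorem, $p_\lambda$ is continuous.

The subspace $\{\theta:\sum_i\theta_i=0\}$ has dimension $D-\bar d>L$. By the Borsuk–Ulam theorem, it contains a point $\theta$ of norm $r$ with $p_\lambda(\theta)=p_\lambda(-\theta)$. Call this common value $p$.

Choose $i$ with $|\theta_i|^2\ge r^2/n$, and let $\theta'=(-\theta_i,\theta_{-i})$. Since $\Phi$ is additive across individuals,
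$$g(\theta')+g(-\theta')\le\Phi(p,\theta')+\Phi(p,-\theta')=\Phi(p,\theta)+\Phi(p,-\theta)\le g(\theta)+g(-\theta)+2\lambda B^2 .$$
Now $g_0(\pm\theta)=0$ and $g_0(\pm\theta')=4|\theta_i|^2\ge4r^2/n$. Hence $8r^2/n-2\tau\le2\tau+2\lambda B^2$. Letting $\lambda\to0$ proves the claim. ∎

When every menu has dimension $d$, the least number of goods that suffices in either characterization therefore lies between $(n-1)d$ and $n(d+4)+1$.

## Appendix: Interpolation of Valuations

*Proof of Lemma 2.* Let $0<\lambda\le\min\{1,2\gamma/3\}$, and put $\tilde q=q+\lambda z$ and $\tilde c=c+\frac\lambda2|z|^2$. Replacing $(c,q)$ by $(\tilde c,\tilde q)$ at both points lowers the left side of (5) by $\frac\lambda2|z'-z|^2$. Since $|\tilde q'-\tilde q|^2\le2|q'-q|^2+2\lambda^2|z'-z|^2$, the choice of $\lambda$ gives
$$\tilde c+\tilde q\cdot(z'-z)\ \ge\ \tilde c'+\tfrac\lambda2|\tilde q'-\tilde q|^2 . \tag{16}$$

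With the data evaluated at $(\xi,\omega)$, define
$$F(y,\xi)=\min_{\omega\in\Omega}\Big\{\tilde c+\tilde q\cdot(y-z)-\tfrac\lambda2|\tilde q|^2\Big\},\qquad V(x,\xi)=\max_{y\in X}\Big\{F(y,\xi)-\frac{|y-x|^2}{2\lambda}\Big\}.$$
The function $F$ is continuous, and concave in $y$. By the standard properties of this envelope (Moreau, 1965), $V(\cdot,\xi)$ is concave and $C^1$. Its gradient is $(y-x)/\lambda$, where $y$ is the unique maximizer, and this vector is a supergradient of $F(\cdot,\xi)$ at $y$.

For every vector $t$, we have $F(y+t,\xi)-F(y,\xi)\ge\min_\omega\tilde q\cdot t$. By separation, every supergradient of $F(\cdot,\xi)$ lies in the convex hull of the vectors $\tilde q(\xi,\omega)$. In particular, $|y-x|\le\lambda\max|\tilde q|$, so $V$ is jointly continuous by Berge's theorem.

For each $\omega$, bounding $F$ by the corresponding affine function and maximizing over $y$ gives
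$$V(x,\xi)\le\tilde c+\tilde q\cdot(x-z)\qquad\text{for all }x. \tag{17}$$
On the other hand, (16) gives $F(z'+\lambda\tilde q',\xi)\ge\tilde c'+\frac\lambda2|\tilde q'|^2$, and hence $V(z',\xi)\ge\tilde c'$, for each $\omega'$. So (17) holds with equality at $x=z$. It follows that $V(\cdot,\xi)$ has value $\tilde c$ and gradient $\tilde q$ at $z$. The function $v(x,\xi)=V(x,\xi)-\frac\lambda2|x|^2$ satisfies (a), (b) and (c). ∎
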